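# NEWTON'S METHOD FOR GENERALIZED EQUATIONS AT THE SOLVABILITY THRESHOLD, AND THE CRITICAL RATIO $2^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for $F(x)+G(x)\ni0$ in a Hilbert space, with $G$ maximal monotone. Let $\eta$ be the scaled initial residual, and let $L$ and $L_0$ be the scaled Lipschitz and one-sided center constants of $F'$ on the ball of radius $2\eta$ about the starting point. We prove that the sharp solvability condition $2L_0\eta\le1$ implies convergence when $L\le1.1L_0$. Under the same condition we also identify a critical ratio. If $L/L_0<2^{2/3}$, the error decreases geometrically until it is of the order of the distance from the solution to the boundary of the ball. For every larger ratio than $2^{2/3}$, the iterates can leave the ball before this happens, already in the plane.

*2020 Mathematics Subject Classification*: 65J15, 47H05, 49M15.

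*Key words and phrases*: generalized equation, Newton's method, maximal monotone operator, center-Lipschitz condition, semilocal convergence, regularization path.

## 1. Introduction

Let $H$ be a real Hilbert space and $G:H\rightrightarrows H$ a maximal monotone operator. Let $F:D\subseteq H\to H$ be continuous, and Fréchet differentiable in the interior of $D$. We wish to solve

$$F(x)+G(x)\ni0\tag{1}$$

by the Newton iteration of Josephy [8],

$$F(x_n)+F'(x_n)(x_{n+1}-x_n)+G(x_{n+1})\ni0\qquad(n\ge0).\tag{2}$$

Uko [12] proved convergence under Kantorovich's condition $2L\eta\le1$; the constants are defined in Section 2. Argyros [1, Theorem 1] brought in a center-Lipschitz constant $L_0\le L$ and relaxed the condition to

$$(L_0+L)\eta\le1.\tag{3}$$

For equations, Argyros and Hilout [4] later reached

$$\Big(4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}\Big)\eta\le4.\tag{4}$$

Other work on (1) uses weak Kantorovich conditions [13], majorant functions [11], restricted domains [3] or regularity of the linearization [6]. A center condition alone is treated in [7], with a much smaller threshold.

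Whenever $L>L_0$, both (3) and (4) stop short of

$$2L_0\eta\le1.\tag{5}$$

Condition (5) is known to guarantee a solution through the modified Newton method (see [2]). It cannot be relaxed, because $x-L_0x^2/2=\eta$ has no real root when it fails. We ask what method (2) does under (5), and obtain the following answers.

(a) It converges if $L\le1.1L_0$. Only a one-sided center condition is needed (Theorem 1).

(b) Under the two-sided condition of [1], we obtain a criterion strictly weaker than (3) for every $L>L_0$ (Corollary 1). The range (4) is also enlarged for every $L>L_0$, provided the hypotheses hold on the ball of radius $1/L_0$ (Proposition 1).

(c) If $L/L_0<2^{2/3}$, the iterates reach an error of order $\sigma$, where $\sigma$ is the distance from the solution to the sphere $\|x-x_0\|=2\eta$. In the one-sided class this fails for every ratio above $2^{2/3}$ (Theorem 2).

Thus the best ratio in (a) lies between $1.1$ and $2^{2/3}=1.587\ldots$ We do not determine it.

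The proofs compare the iterates with the Tikhonov regularization path of (1). This path is classical; see [5] for another use of it with Newton's method. The use of $L_0$ in the first step comes from [4]. Invariant regions that narrow towards a singular root go back to Reddien [9].

## 2. Semilocal analysis of method (2)

We write $U$ and $\bar U$ for open and closed balls. Assume that $G$ is maximal monotone and that, for some $a\ge0$, $\langle u-v,x-y\rangle\ge a\|x-y\|^2$ whenever $u\in G(x)$, $v\in G(y)$. Let $y_0\in G(x_0)$, $b_0=\|F(x_0)+y_0\|>0$, $c>-a$ and $q,q_0\ge0$, and put

$$\eta=\frac{b_0}{a+c},\qquad L=\frac q{a+c},\qquad L_0=\frac{q_0}{a+c}.$$

Assume that $\bar U(x_0,2\eta)\subseteq D$ and that, for $x,y\in U(x_0,2\eta)$ and $h\in H$,

$$\|F'(x)-F'(y)\|\le q\|x-y\|,\qquad \langle F'(x)h,h\rangle\ge(c-q_0\|x-x_0\|)\|h\|^2.\tag{6}$$

The second inequality follows from the coercivity and center-Lipschitz hypotheses of [1].

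LEMMA 1 ([12, Lemma 2.2]). *If $M$ is a bounded linear operator and $\langle Mh,h\rangle\ge c'\|h\|^2$ for all $h$, with $c'>-a$, then $Mz+G(z)\ni b$ has exactly one solution for each $b\in H$.*

Suppose that (5) holds and $2L\eta\le K$. Replace $F$ and $G$ by

$$x\mapsto\frac{F(x_0+2\eta x)+2\eta ax}{2b_0},\qquad x\mapsto\frac{G(x_0+2\eta x)-2\eta ax}{2b_0}.$$

This only translates and rescales the iterates. We obtain a *normalized problem*: $x_0=0$, $G$ is maximal monotone, $F(0)+G(0)\ni-e_0/2$ for a unit vector $e_0$, and on $U(0,1)$

$$\|F'(x)-F'(y)\|\le K\|x-y\|,\qquad\langle F'(x)h,h\rangle\ge(1-\|x\|)\|h\|^2.$$

Integration along a segment gives

$$\langle F(u)-F(v),u-v\rangle\ge\Big(1-\frac{\|u\|+\|v\|}2\Big)\|u-v\|^2.\tag{7}$$

We shall often use that $\|tu-t'u'\|^2=(t'-t)^2+tt'\|u-u'\|^2$ for unit vectors $u,u'$.

LEMMA 2. *A normalized problem has exactly one solution $x^*$ in $\bar U(0,1)$. Put $\tau=\|x^*\|$ and $\sigma=1-\tau$, and suppose $\tau>0$. For $0\le t\le\tau$ there are unit vectors $e(t)$ and numbers $\Lambda(t)\ge0$ such that $z(t)=te(t)$ satisfies*

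$$F(z(t))+G(z(t))\ni-\Lambda(t)e(t),\qquad \Lambda(0)=\tfrac12,\quad\Lambda(\tau)=0,\quad z(\tau)=x^*.$$

*The function $\Delta(t)=(1-t)^2-2\Lambda(t)$ is nondecreasing from $0$ to $\sigma^2$, and for $t<t'$*

$$t'\|e(t)-e(t')\|^2\big[(2-t-t')t+\Lambda(t)\big]\le(\Delta(t')-\Delta(t))(t'-t).\tag{8}$$

*Proof.* The function $1-\|x\|$ has positive integral over every nondegenerate segment of $\bar U(0,1)$. Hence $F$ is strictly monotone there, which gives uniqueness.

For $0<t<1$, let $N_t$ be the normal cone operator of $\bar U(0,t)$. The sum $G+N_t$ is maximal monotone by [10], since the domain of $G$ meets the interior of that of $N_t$. On $\bar U(0,t)$ the map $F$ is Lipschitz and strongly monotone. So $(I+s(G+N_t))^{-1}(I-sF)$ is a contraction of this ball for small $s>0$. Its fixed point either solves (1) or is a point $z(t)$ of the stated form with $\Lambda(t)>0$. Set $e(0)=e_0$.

For two such points put $\psi=\|e(t)-e(t')\|$. Then

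$$\langle\Lambda(t)e(t)-\Lambda(t')e(t'),z(t')-z(t)\rangle=(\Lambda(t)-\Lambda(t'))(t'-t)-\tfrac12\psi^2(\Lambda(t)t'+\Lambda(t')t).\tag{9}$$

By (7) and monotonicity of $G$, the left side is at least $\frac12(2-t-t')\|z(t')-z(t)\|^2$. This gives (8). It follows that $\Delta\ge0$ and $\|z(t')-z(t)\|\le1-t$.

If no fixed point solves (1), then $z(t)$ converges as $t\to1$ and $\Lambda(t)\to0$. The limit solves (1) because $G$ has closed graph. Finally, for $t<\tau$ uniqueness shows that the fixed point is not a solution. ∎

Consider one step $x\mapsto x_+$ of (2) from $x\in U(0,1)$; it is well defined by Lemma 1. Put $t=\|x\|$, $t'=\|x_+\|$, $\omega=1-t$ and

$$\rho(u)=\frac{F(u)-F(x)-F'(x)(u-x)}{\omega^2},\qquad Q(h)=\frac{\langle F'(x)h,h\rangle}\omega\ge\|h\|^2.$$

Then $\|\rho(u)\|\le K\|u-x\|^2/(2\omega^2)$. Monotonicity of $G$ between $x_+$ and $x^*$ gives

$$\|x_+-x^*\|\le\frac K{2\omega}\|x-x^*\|^2.\tag{10}$$

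Since $\omega\ge\sigma-\|x-x^*\|$, the iterates stay in $U(0,1)$ and converge to $x^*$ as soon as

$$\|x-x^*\|<2\sigma/(2+K).\tag{11}$$

If $t\le\tau$, put $z=z(t)$, $e=e(t)$, $\rho=\rho(z)$ and

$$P=\frac{x_+-z}\omega,\quad y=\frac{\|x-z\|}\omega,\quad\ell=\frac{t'-t}\omega,\quad\mu=\frac\sigma\omega,\quad m=\frac{\sqrt{\Delta(t)}}\omega,\quad\lambda=\frac{1-m^2}2,\quad r=\frac{Ky^2}2.$$

Monotonicity of $G$ between $x_+$ and $z$ gives

$$\|P\|^2\le\langle\lambda e+\rho,P\rangle,\quad\text{hence}\quad\|P-\lambda e/2\|\le\lambda/2+r,\quad\ell\le\|P\|\le\lambda+r.\tag{12}$$

For $t>0$, (8) yields

$$\frac{\|x-x^*\|^2}{\omega^2}\le(1-\mu)^2+\Big(\sqrt{\tau/t}\,y+\sqrt{\tfrac{1-\mu}{1+\mu}(\mu^2-m^2)}\Big)^2.\tag{13}$$

If also $t'>t$, put $\bar t=\min\{t',\tau\}$, $z'=z(\bar t)$, $e'=e(\bar t)$, $\rho'=\rho(z')$ and

$$V=\frac{x_+-z'}\omega,\quad Y=\|V\|,\quad p=P-V,\quad d=\frac{\sqrt{\Delta(\bar t)}}\omega,\quad\delta=d^2-m^2,\quad\xi=\frac{\sqrt{t\bar t}\,\|e-e'\|}\omega.$$

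Thus $m\le d\le\mu$. When $t'\le\tau$ we have $\|p\|^2=\ell^2+\xi^2$, $\xi^2\le\ell\delta/(2-\ell)$ and $\langle e',V\rangle=-\omega Y^2/(2t')$. In that case put $\lambda'=((1-\ell)^2-d^2)/2\ge0$. Monotonicity of $G$ and (9) give

$$Q(V)\le\langle\rho',V\rangle-\frac{\omega\lambda'}{2t'}Y^2,\qquad Q(p)\le\Big(1-\frac\ell2\Big)\ell^2+\frac{\delta\ell}2+\langle\rho-\rho',p\rangle.\tag{14}$$

Since $p=\ell e'+t(e'-e)/\omega$, we also have

$$\langle p,V\rangle\ge-\frac{\omega\ell}{2t'}Y^2-\xi Y.\tag{15}$$

The next lemma controls the distance of $x_+$ from the path.

LEMMA 3. *Let $t<t'\le\tau$, $t'<1$ and $0<\theta<1$. Then*

$$\Big(1-\theta\ell-\frac{\theta\ell^2}{4-2\ell}-\frac{\omega((1-\theta)\ell^2-\lambda')}{2t'}\Big)Y^2\le\frac{(1-\theta)\delta\ell}{2\theta}+\Big(KyA+\frac K2\theta\|P\|^2\Big)Y,\tag{16}$$

*where $A=\frac12+\big(\frac K2+\frac23+\frac\omega{4t}\big)y^2$, and $A=\frac12$ if $x=0$.*

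*Proof.* Let $z_\theta=z+\theta(x_+-z)$, $\rho_\theta=\rho(z_\theta)$ and $k=p-\theta P=(1-\theta)p-\theta V$. Since $\|z_\theta\|\le t+\theta\omega\ell$, applying (7) to the pairs $z,z_\theta$ and $z_\theta,z'$ gives

$$\theta Q(P)+\langle\rho_\theta-\rho,P\rangle\ge\theta\Big(1-\frac{\theta\ell}2\Big)\|P\|^2,\qquad Q(k)+\langle\rho'-\rho_\theta,k\rangle\ge\Big(1-\frac{(1+\theta)\ell}2\Big)\|k\|^2.$$

Add $1-\theta$ times the first inequality to the second. Then use (14) and the identity

$$Q(k)+\theta(1-\theta)Q(P)=(1-\theta)Q(p)+\theta Q(V),$$

which also holds for $\|\cdot\|^2$. The terms containing $Q$ and $\rho'$ cancel, leaving

$$(1-\theta)\Big(1-\frac\ell2\Big)\xi^2+\theta\Big(1-\theta\ell+\frac{\omega\lambda'}{2t'}\Big)Y^2+\theta(1-\theta)\ell\langle p,V\rangle\le\frac{(1-\theta)\delta\ell}2+\langle\rho_\theta-(1-\theta)\rho,V\rangle.$$

Insert (15), minimize over $\xi$ and divide by $\theta$. The left side is then at least that of (16).

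It remains to bound $\rho_\theta-(1-\theta)\rho$. With $\Phi(u)=F(u)+F'(u)(x_+-u)$,

$$\omega^2(\rho_\theta-(1-\theta)\rho)=[F(z_\theta)-F(z)-F'(z)(z_\theta-z)]+\theta[\Phi(z)-\Phi(x)].$$

The first bracket has norm at most $\frac K2\omega^2\theta^2\|P\|^2$. The pointwise Lipschitz constant of $\Phi$ at $u$ is at most $K\|x_+-u\|$. So the second bracket has norm at most

$$K\omega^2y\int_0^1\|P-s(x-z)/\omega\|\,ds.$$

It vanishes if $x=0$. Otherwise $\langle e,x-z\rangle=-\omega^2y^2/(2t)$, and by (12) the integrand is at most

$$\tfrac14+r+\Big(\tfrac1{16}+s^2y^2+\frac{s\omega y^2}{4t}\Big)^{1/2}\le\tfrac12+r+2s^2y^2+\frac{s\omega y^2}{2t}.$$

The integral is therefore at most $A$. ∎

Put $g(m)=(4m+m^2)/5$. Call $x\in U(0,1)$ *admissible* if $0.45\le t\le\tau$ and $y^2\le tg(m)$. For $0.45\le t'\le\tau$ and $t<t'<1$, the point $x_+$ is admissible exactly when

$$Y^2\le t'd\,(4(1-\ell)+d)/5.\tag{17}$$

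LEMMA 4. *Let $K=1.1$ and $\sigma<0.14$. Then $x_1$ is admissible. If $x$ is admissible, then $x_+\in U(0,1)$ and $\|x_+-x^*\|\le0.55\|x-x^*\|$. Moreover, either $x_+$ is admissible or its successor satisfies (11).*

*Proof.* **The first step.** Here $x=0$, $y=0$ and $\delta=d^2$. By (10) and (12), $0.45\le\tau-0.55\tau^2\le t'\le1/2$. By (14), $Y\le0.1375$. If $Y>0$, then (16) with $\theta=2Y$ gives

$$(0.475-\theta/3)Y^3\le(1-\theta)d^2/8.$$

Hence $Y^3\le d^2/3.8$, so $Y^4\le0.1375d^2/3.8$ and $Y^2\le0.191d$. The right side of (17) is at least $0.198d$.

**Common estimates.** Let $x$ be admissible. For $0\le m\le d$ and $d>0$ we have $g(m)\le g(d)-\frac{2+d}{5d}(d^2-m^2)$. By the Cauchy–Schwarz inequality, for $T,\kappa\ge0$,

$$\Big(\sqrt{Tg(m)}+\sqrt{\kappa(d^2-m^2)}\Big)^2\le Tg(d)+\kappa d^2\frac{4+d}{2+d}.\tag{18}$$

Apply this in (13), with $T=1$ and $\mu$ in place of $d$:

$$\frac{\|x-x^*\|^2}{\omega^2}\le1-\frac{\mu(1-\mu)(12-2\mu+\mu^2)}{5(1+\mu)(2+\mu)}\le1-\frac35(1-\mu)\min\Big\{\mu,\frac12\Big\}.\tag{19}$$

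The last inequality reduces to $(1-2\mu)(6+\mu)\ge0$ for $\mu\le1/2$, and to $(2\mu-1)(\mu^2-3\mu+6)\ge0$ for $\mu\ge1/2$. Now (10) gives the factor $0.55$. By (12),

$$\ell\le0.5+0.44m-0.39m^2<5/8.$$

So $1-t'\ge3\omega/8$, and $x_+$ has a successor $x_{++}$.

If $\mu\ge1/2$, then (19) and two applications of (10) give

$$\frac{\|x_{++}-x^*\|}\sigma\le\frac{0.55^3(0.7+0.3\mu)^2}{0.375\mu}\le0.642<\frac{20}{31},$$

which is (11). From now on let $\mu<1/2$. Then (10) and (19) give

$$\ell\ge1-\mu-0.55(1-0.6\mu(1-\mu))>0.$$

**Case 1: $\ell\le1/2$.** Here $t'<\tau$. If $d=0$, letting $\theta\to0$ in (16) gives $Y=0$. Otherwise put

$$T=(1+t)/2\ge\max\{t',0.725\},\qquad Z^2=Td(2+d)/5.$$

The right side of (17) is concave in $\ell$, and is at least $Z^2$ at $\ell=0$ and $\ell=1/2$. So it suffices to prove $Y\le Z$.

We have $Z\le1/2$, $d\le Z^2/0.29$ and $Tg(d)=2Z^2-Td^2/5$. Also $\|z'-x\|^2/\omega^2\le\ell^2+h^2$, where $h=\sqrt{t'/t}\,y+\xi$. By (18) with $\kappa=1/3$,

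$$h^2\le2Z^2+0.522d^2\le2Z^2+\min\{6.21Z^4,0.131\}.$$

(i) *Suppose $Z\ge0.18$.* By (14),

$$Y\le0.55(\tfrac14+h^2)\le0.1375+1.1Z^2+\min\{3.42Z^4,0.073\}.$$

Use the first entry of the minimum on $[0.18,0.38]$ and the second on $[0.38,0.5]$. Each bound is convex and is less than $Z$ at both endpoints.

(ii) *Suppose $0.11\le Z\le0.18$.* Then $d\le0.112$ and $y^2+\delta\le2Z^2$. Put $W=\rho'+\ell p/2$. By (14),

$$\langle\rho',p\rangle\le-\ell^3/2+\delta\ell/2-\xi^2+r\|p\|.$$

Since $r\ell\|p\|\le0.139y^2$, we obtain

$$\|W\|^2\le\frac{K^2}4(\ell^2+h^2)^2-\frac{\ell^4}4+\frac{\delta\ell^2}2+r\ell\|p\|\le0.00329+0.581Z^2+2.41Z^4.$$

From (14), (15) and $\ell^2/2-\lambda'\le d^2/2$ we get $(1-\omega d^2/(4t'))Y\le\|W\|+\xi/4$. Here $\omega/t'\le11/9$ and $\xi\le d/\sqrt3\le2Z^2$. Therefore

$$0.996\,Y/Z\le(0.00329Z^{-2}+0.581+2.41Z^2)^{1/2}+Z/2.$$

The right side is convex. It is below $0.995$ at $Z=0.11$ and at $Z=0.18$.

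(iii) *Suppose $Z\le0.11$.* Put $\nu=1/T\in[1,1.38]$, $s=\sqrt{m/d}$ and $\theta=0.6\nu^2Z$. Since $t/T=2-\nu$,

$$y\le\sqrt{2(2-\nu)}\,sZ,\qquad\delta\le6.25\nu^2Z^4(1-s^4),\qquad A\le0.53,\qquad\tfrac K2\|P\|^2\le0.145.$$

Moreover,

$$\frac{\omega(\ell^2-\lambda')}{2t'}\le\frac{\omega(\ell^2+d^2)}{4t'}\le\frac{\nu-1}8+0.0006.$$

If $Y>Z$, dividing (16) by $YZ$ gives

$$1<0.1255\nu^2+\frac{\nu-1}8+0.0006+0.287(1-s^4)+0.825\sqrt{2-\nu}\,s.$$

Maximization over $s$ shows that

$$0.825\sqrt{2-\nu}\,s-0.287s^4\le0.555(2-\nu)^{2/3}\le0.555-0.37(\nu-1).$$

Thus $1<0.1255\nu^2+0.8426-0.245(\nu-1)$. This convex function is below $0.99$ at $\nu=1$ and at $\nu=1.38$, a contradiction.

**Case 2: $\ell=\frac12+u$ with $0<u<1/8$.** Put $\zeta=(\|P\|^2-\ell^2)^{1/2}$ and $\chi=(3+13t)/(16t)$. Then $\chi\le1.23$ and $\chi t\le1$. Since $\frac12\le(\bar t-t)/\omega\le\ell$,

$$Y^2\le u^2+\frac{t'}t(\zeta+\xi)^2.$$

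So (17) follows if we prove

$$\chi u^2+\chi(\zeta+\xi)^2\le\chi t\,d\,(0.4-0.8u+0.2d).\tag{20}$$

We have $\lambda\ge3/8$ and $\langle e,P\rangle=\ell-\omega\zeta^2/(2t)$. Hence (8) and (12) give

$$\chi\xi^2\le(\tfrac13+u)\delta,\qquad\chi\zeta^2\le\lambda\ell-\ell^2+r\|P\|.$$

Also $r\le0.44tm+0.11m^2\le0.495m$. Together with $\|P\|^2\le\lambda\ell+r\|P\|$, this gives $\|P\|\le r/2+\sqrt{\ell/2}\le(1+u+r)/2$. Therefore

$$\chi\zeta^2\le0.22tm-0.07m^2-0.46u-u^2.$$

Use $(\zeta+\xi)^2\le\alpha\zeta^2+\beta\xi^2$, with $(\alpha,\beta)=(\frac53,\frac52)$ if $d\le t/3$, and $(\alpha,\beta)=(\frac73,\frac74)$ otherwise. In both cases $\alpha>\chi$ and $\beta d^2+0.8d\le0.46\alpha$. The terms containing $u$ may thus be dropped, and (20) reduces to

$$\alpha(0.22tm-0.07m^2)+\frac\beta3(d^2-m^2)\le\chi t\,d\,(0.4+0.2d).\tag{21}$$

If $d\le t/3$, positivity of the quadratic form $\frac56m^2-1.1md+\frac{11}{30}d^2$ gives

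$$\tfrac56(d^2-m^2)\le3d\,(0.4d-\tfrac{11}{30}m)\le t\,(0.4d-\tfrac{11}{30}m),$$

and (21) follows. If $d>t/3$, maximization over $m$ reduces (21) to

$$E(d,t):=0.0883t^2+\tfrac7{12}d^2-\tfrac1{16}(3+13t)\,d\,(0.4+0.2d)\le0.$$

The function $E$ is convex in $d$. Recall that $d\le\mu\le\min\{1/2,\ 0.14/(1-t)\}$; in particular $d\le25t/36$ for $t\le0.72$. It is therefore enough to check three boundary pieces:

- $E(t/3,t)/t\le-0.025+0.0407t-0.018t^2<0$ for $t\le1$.
- $E(25t/36,t)/t\le-0.052+0.1259t-0.0783t^2<0$ for $t\le0.72$.
- $E(1/2,t)$ is convex in $t$, and negative at $t=0.72$ and $t=1$.

This proves (17). If $t'\le\tau$, then $x_+$ is admissible. Otherwise $z'=x^*$ and $d=\mu$, and (10) and (17) give

$$\frac{\|x_{++}-x^*\|}\sigma\le0.55\Big(0.8+\frac{0.2\mu}{1-\ell}\Big)<0.59<\frac{20}{31}.\qquad∎$$

We can now prove the main convergence result.

THEOREM 1. *Under the standing assumptions of this section, suppose that*

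$$2L_0\eta\le1\quad\text{and}\quad2L\eta\le11/10.\tag{22}$$

*Then the sequence (2) is well defined, stays in $U(x_0,2\eta)$, and converges to the only solution $x^*$ of (1) in $\bar U(x_0,2\eta)$. Moreover,*

$$\|x^*-x_0\|\le\frac{2\eta}{1+\sqrt{1-2L_0\eta}},\qquad\|x_{n+1}-x^*\|\le\frac{L\|x_n-x^*\|^2}{2(1-L_0\|x_n-x_0\|)}.\tag{23}$$

*In particular, (5) alone suffices when $L\le1.1L_0$, and the convergence is quadratic when $2L_0\eta<1$.*

*Proof.* Normalize with $K=1.1$. If $\sigma<0.14$, Lemma 4 shows that either all errors from $x_1$ on contract by the factor $0.55$, or some iterate satisfies (11).

Let $\sigma\ge0.14$. Monotonicity of $G$ between consecutive points gives $\|x_1\|\le0.5$ and $\|x_2-x_1\|\le0.275$. Starting from $\|x^*\|\le0.86$, (10) bounds the errors of $x_1,x_2,x_3$ by $0.407$, $0.183$ and $0.082$. The last number is below $20\sigma/31$, so (11) holds.

In the original variables, monotonicity between $x_0$ and $x^*$ gives $s-L_0s^2/2\le\eta$ for $s=\|x^*-x_0\|\le2\eta$. This is the first bound in (23). The second is obtained exactly as (10). ∎

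We return to the hypotheses of [1]. In the next two statements, $\eta$ is any positive upper bound for $\|x_1-x_0\|$, and $G(x_0)$ may be empty. The value $\eta=b_0/(a+c)$ used in [1] is such a bound.

COROLLARY 1. *Let $\bar U(x_0,2\eta)\subseteq D$ and $\langle F'(x_0)h,h\rangle\ge c\|h\|^2$ for all $h$. On $U(x_0,2\eta)$, let $F'$ be $q$-Lipschitz and satisfy $\|F'(x)-F'(x_0)\|\le q_0\|x-x_0\|$. If*

$$\Big(L_0+\max\Big\{L_0,\sqrt{10L_0L/11}\Big\}\Big)\eta\le1,\tag{24}$$

*then the sequence (2) stays in $U(x_0,2\eta)$ and converges to the only solution of (1) in $\bar U(x_0,2\eta)$.*

*Proof.* The set $F(x_1)+G(x_1)$ contains $F(x_1)-F(x_0)-F'(x_0)(x_1-x_0)$, whose norm is at most $q_0\eta^2/2$. If this vector is zero, the sequence is constant from $x_1$ on. Otherwise, (6) holds about $x_1$ with $c$ replaced by $c-q_0\eta$. The constants at $x_1$ are

$$L_0'=\frac{L_0}{1-L_0\eta},\qquad L'=\frac L{1-L_0\eta},$$

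and the scaled residual is at most $\eta'=L_0\eta^2/(2(1-L_0\eta))$. Condition (24) is (22) for $L_0',L',\eta'$, and it implies $\eta'\le\eta/2$. So Theorem 1 applies at $x_1$. Uniqueness follows from strict monotonicity of $F+G$ on $\bar U(x_0,2\eta)$. ∎

REMARK 1. Condition (24) is strictly weaker than (3) whenever $0<L_0<L$. It is strictly weaker than (4) when $L_0<L\le1.15L_0$, and it cannot be improved when $L_0\le L\le1.1L_0$. The radius $2\eta$ is that of [1, Remark 2] with $\delta=1$. Larger ratios are covered by the following elementary supplement.

PROPOSITION 1. *Let $0<L_0<L$, and let $\bar\eta$ give equality in (4). There is $\eta^*>\bar\eta$, depending only on $L_0$ and $L$, with the following property. If the hypotheses on $F$ in Corollary 1 hold on $U(x_0,1/L_0)\subseteq D$ and $\|x_1-x_0\|\le\eta^*$, then (2) converges to a solution.*

*Proof.* Take $\eta$ near $\bar\eta$ and use the constants at $x_1$. Put $k=L_0'\eta'<1/2$ and $s=\sqrt{1-2k}$. Define $t_0=0$, $t_1=\eta'$, $\varepsilon_0=2\eta'/(1+s)$ and

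$$t_{n+2}=t_{n+1}+\frac{L'(t_{n+1}-t_n)^2}{2(1-L_0't_{n+1})},\qquad\varepsilon_{n+1}=\frac{L'\varepsilon_n^2}{2(1-L_0't_n)}.$$

Lemma 2 provides a solution $x^*$. While the denominators are positive, the monotonicity estimates used for Theorem 1 give $\|x_{n+1}-x_1\|\le t_n$ and $\|x_{n+1}-x^*\|\le\varepsilon_n$. As in (11), convergence follows once $(L'+2L_0')\varepsilon_n<2s$.

At $\eta=\bar\eta$ we have $L'\eta'=2(1-k)^2$. Induction then gives $1-L_0't_n=(1-k)^n$ and $\varepsilon_n\le(1-k)^n\varepsilon_0$. So the required strict inequality holds for some $n$. By continuity it still holds for some $\eta^*>\bar\eta$. ∎

EXAMPLE 1. Let $H=\mathbb R^N$, $x_0=0$, and let $G$ be the normal cone operator of the nonnegative orthant. Put $F(x)_i=x_i-\frac9{20}x_i^2-\frac1{30}x_i^3-f_i$. On the unit ball we may take $L_0=1$ and $L=1.1$, and $\eta=\|f\|$. With these constants, Uko's condition fails for $\eta\ge0.455$, (3) fails for $\eta\ge0.477$, and (4) fails for $\eta\ge0.496$. Theorem 1 applies for every $\eta\le1/2$.

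## 3. The critical ratio for method (2)

We keep the standing assumptions of Section 2 and put $\sigma=2\eta-\|x^*-x_0\|$.

THEOREM 2. (a) *For each $K<2^{2/3}$ there is $C_0$, depending only on $K$, with the following property. If $2L_0\eta\le1$ and $2L\eta\le K$, then the iterates (2) are well defined, lie in $U(x_0,2\eta)$ and satisfy*

$$\|x_n-x^*\|\le2\eta\,(4/5)^n$$

*up to and including the first index at which $\|x_n-x^*\|\le C_0\sigma$, and for all $n$ if there is no such index.*

(b) *For each $K>2^{2/3}$ and each $C_0$ there is a problem with $H=\mathbb R^2$, $G=0$, $L_0=1$, $L=K$ and $\eta=1/2$ for which an iterate lies outside $\bar U(x_0,2\eta)$, while all earlier iterates satisfy $\|x_n-x^*\|>C_0\sigma$.*

*Proof of* (a). Normalize, fix $\kappa\in(2^{-2/3}K,1)$, and let $\varepsilon>0$ be small in terms of $K$ and $\kappa$. Consider a step with $t<\tau$, $\mu\le\varepsilon$ and $y\le\varepsilon$, where $x=0$ or $t\ge1/10$.

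By (13), $\|x-x^*\|\le(1+O(\varepsilon))\omega$. Since $K/2<0.794$, (10) and (12) give

$$\|x_+-x^*\|\le\min\{0.8\|x-x^*\|,\ \omega\},\qquad1/10\le\ell\le1/2+\varepsilon.$$

Hence $1/10\le t'<\tau$. The number $b=\omega\ell^2/(2t')$ is at most $\min\{1/3,2\omega\}$.

If $\sigma=0$, letting $\theta\to0$ in (16) shows that $y=0$ at every step, and (a) follows. Otherwise take $\theta=\mu^{2/3}$, so that $\delta\le\theta^3$. Then (16) gives $(1-b-\theta)Y^2\le\theta^2+(KyA+\theta)Y$. Considering $Y\le\theta$ and $Y>\theta$ separately, we get

$$(1-b-\theta)Y\le KyA+2\theta.$$

Put $u=y/\mu^{2/3}$. Its value at $x_+$ is $u_+=Y/(\theta(1-\ell)^{1/3})$. As $A=\frac12+O(\varepsilon^2)$,

$$u_+\le\frac{\kappa u+3}{1-b}.$$

Initially $u=0$, and $\omega\le0.9^n$ at step $n$. Thus $u$ never exceeds

$$u^*=\frac3{1-\kappa}\prod_{n\ge0}\big(1-\min\{1/3,\ 2\cdot0.9^n\}\big)^{-1}<\infty.$$

Choose $\mu_0\le\varepsilon$ with $u^*\mu_0^{2/3}\le\varepsilon$. The induction then continues as long as $\mu\le\mu_0$. At the first index with $\mu>\mu_0$ we have $\|x_n-x^*\|\le3(1-\|x_n\|)\le3\sigma/\mu_0$. Take $C_0=3/\mu_0$.

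*Proof of* (b). Write points as $w=s+iy$ and take $x_0=1$. The ball $\bar U(1,1)$ lies in the half-plane $s\ge0$, and $s\ge1-|w-1|$. We construct $F=w^2/2+R$ on this half-plane so that $R(1)=0$, $R$ is monotone, and $F'$ is $K$-Lipschitz. Then (6) holds with $a=0$ and $c=q_0=1$, and $b_0=1/2$.

Fix $\beta\in(2^{2/3},K)$. We choose, in this order, small positive numbers $\varepsilon,\varrho,\gamma,\kappa$ and a large integer $N$. We require

$$\beta_1=1+\frac{\beta-1}{1+2\varepsilon}>2^{2/3}.$$

Let $\varphi\ge0$ be a smooth even function, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For large $M=M(\varepsilon)$, choose a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/M]$ and to $0$ on $[1,\infty)$, with $|u\chi'(u)|+|u^2\chi''(u)|\le\varepsilon$. Constants $C$ and $O(\cdot)$ may depend on $\beta,\varepsilon,M$ and these functions, but not on $\varrho,\gamma,\kappa,N$.

**Construction.** For a real function $\Theta$ put $J\Theta=(\Theta_s,-\Theta_y)$. The symmetric part of $(J\Theta)'$ is $\operatorname{diag}(\Theta_{ss},-\Theta_{yy})$. We take

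$$R=\varepsilon J\Theta_0+\sum_{n=1}^N(B_n+J\Theta_n)+B_0+B_*,$$

where $B_*$ is added at the end. The function

$$\Theta_0=\frac{y^4}{s+|y|}-sy^2-3|y|^3$$

is homogeneous of degree three and has Lipschitz second derivatives. It satisfies $(\Theta_0)_{ss}=2y^4/(s+|y|)^3$ and $-(\Theta_0)_{yy}\ge2(s+|y|)$.

Put $s_n=2^{-n}$ and $\varrho_n=\varrho(4/5)^{N-n}$. For $1\le n\le N$ let

$$B_n=\Big(0,\ (\beta-1)y(s-s_n)\,\chi\Big(\frac{|w-s_n|}{\varrho_ns_n}\Big)\Big),\qquad\Theta_n=Z_n(s)\,y^2\varphi\Big(\frac y{\varrho_n^{2/3}s_n}\Big),$$

where

$$Z_n''(s)=\frac{\beta^2}{\varepsilon s_n}\varphi\Big(\frac{s-s_n}{\varrho_ns_n}\Big),\qquad Z_n(0)=Z_n'(1)=0.$$

Then $|Z_n'|\le C\varrho_n$ and $|Z_n|\le C\varrho_n\min\{s,s_n\}$. The third derivatives of $\Theta_n$ are $O(\varrho_n^{1/3})$.

Finally, put $r_0=\gamma\beta_1^{-N}$ and

$$f(s)=r_0(s-1)\varphi\Big(\frac{s-1}{Mr_0}\Big),\qquad B_0=\Big(\frac1\varepsilon\int_1^sf'(u)^2\,du,\ f(s)\Big).$$

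For large $M$ we have $|f''|\le\varepsilon$. For $s\le3/4$, $B_0$ is a constant vector $(-\sigma^2/2,0)$ with $0<\sigma^2\le Cr_0^3$. All other terms of $R$ vanish on the real axis. Hence $x^*=(\sigma,0)$, in agreement with the definition of $\sigma$. Since $\beta_1^3>4$,

$$2^N\sigma\to0\quad\text{as }N\to\infty.\tag{25}$$

**Verification of (6).** The supports of $B_1,\dots,B_N$ and $B_0'$ are disjoint. The second derivative of $w^2/2+B_n$ in the direction $h$ equals $(h_1^2-h_2^2,\ 2\beta'h_1h_2)$ for some $\beta'\in[1,\beta]$, up to an error of $\varepsilon|h|^2$ times a constant depending only on $\beta$. By polarization, its norm is at most $\beta$ plus such a multiple of $\varepsilon$. The remaining terms add a fixed multiple of $\varepsilon$ and $O(\varrho^{1/3}+r_0)$. So the Lipschitz constant of $F'$ is at most $K-\varepsilon$.

The terms $\varepsilon J\Theta_0$ and $J\Theta_n$ together have a diagonal symmetric derivative, bounded below by

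$$\operatorname{diag}\Big(\frac{2\varepsilon y^4}{(s+|y|)^3},\ \frac32\varepsilon(s+|y|)\Big).\tag{26}$$

On the support of $B_n$, the first diagonal entry is also at least $\beta^2y^2/(\varepsilon s_n)$. There $B_n$ contributes at most $\beta|y|$ off the diagonal, and leaves the second diagonal entry at least $\varepsilon s_n$. Likewise, $B_0$ contributes $f'^2/\varepsilon$ to the first entry and $f'/2$ off the diagonal, at points where the second entry is at least $\varepsilon$. The resulting matrices are positive semidefinite, so $R$ is monotone.

**Growth of the angle.** Denote the iterates by $w_n$. They satisfy

$$w_{n+1}-w_n/2=F'(w_n)^{-1}E(w_n),\qquad E(w)=\tfrac12F'(w)w-F(w).\tag{27}$$

Terms of $F$ that are homogeneous of degree two do not contribute to $E$. Put $\gamma_n=\operatorname{Im}w_n/s_n$ and $u_n=|\operatorname{Re}w_n/s_n-1|$.

The matrix $F'(1)$ is lower triangular, with diagonal entries $1+r_0^2/\varepsilon$ and $1+2\varepsilon+O(\varrho)$, and lower entry $r_0$. Hence $r_0/2\le\gamma_1\le2r_0$ and $u_1=O(r_0^2)$.

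Suppose that $1\le n\le N$ and $|w_n-s_n|\le\varrho_ns_n/M$. At $w_n=s+iy$ we have $\sum_k(s|Z_k'|+|Z_k|)=O(\varrho_ns_n)$, and therefore

$$E=\Big(O(y^2+\sigma^2),\ \frac{\beta-1}2\,ys_n(1+O(\varrho_n))\Big),\qquad F'=\begin{pmatrix}s_n(1+O(\varrho_n))&O(y)\\O(y)&s_n(1+2\varepsilon+O(\varrho_n))\end{pmatrix}.$$

Thus (27) gives

$$\gamma_{n+1}=\beta_1\gamma_n\big(1+O(\varrho_n+\sigma^2/s_n^2)\big),\qquad u_{n+1}\le u_n+O(\gamma_n^2+\sigma^2/s_n^2).$$

Here $\sum\varrho_n\le5\varrho$ and $\sigma^2/s_n^2\le C\gamma^34^{n-N}$. By induction, for $1\le n\le N+1$,

$$\frac14\le\frac{\gamma_n}{r_0\beta_1^{n-1}}\le4,\qquad u_n\le C\gamma^2(4/5)^{N-n}.$$

These bounds maintain the hypothesis on $|w_n-s_n|$ when $\gamma$ is small relative to $\varrho$. In particular, $\arg w_{N+1}\in[\gamma/5,5\gamma]$.

**Exit from the ball.** Let $\kappa\le\gamma$. Prescribe $w_{n+1}=\frac12e^{i\kappa}w_n$ for $n>N$ until $\operatorname{Re}w_n\le0$. This takes at most $\pi/\kappa$ steps.

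At these points $\operatorname{Im}w_n\le5\gamma s_N<\varrho^{2/3}s_N$. So near each of them with $\operatorname{Re}w_n>0$, the map built so far is homogeneous of degree two apart from the constant $(-\sigma^2/2,0)$. By (27), the prescribed points become the Newton iterates if we add

$$B_*=\sum_nv_n\,\varphi\Big(\frac{40|w-w_n|}{\gamma|w_n|}\Big),\qquad v_n=\frac{\sigma^2}2-\frac12F'(w_n)\big[(e^{i\kappa}-1)w_n\big].$$

The sum runs over those $n>N$ for which $\operatorname{Re}w_n>0$. By (25), $|v_n|\le C\kappa|w_n|^2$ for large $N$.

The new supports are disjoint from each other, from those of $B_1,\dots,B_N,B_0'$, from the earlier iterates, and from the real axis. On the $n$th of them, $y\ge\gamma|w_n|/10$. Hence (26) is at least $c'|w_n|I$ there, with $c'>0$ independent of $\kappa$ and $N$. For small $\kappa$ we have $\|B_*'\|\le c'|w_n|$ and $\|B_*''\|\le\varepsilon$ on this support, so (6) is preserved.

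The last prescribed point lies outside $\bar U(1,1)$. All earlier iterates have modulus at least $2^{-N-2-\pi/\kappa}$. By (25), this exceeds $(C_0+1)\sigma$ for large $N$. ∎

REMARK 2. By (b), the constant $11/10$ in Theorem 1 cannot be replaced by any number greater than $2^{2/3}$. The example is constructed for the one-sided condition (6); we do not claim the two-sided condition for it. Part (a) does not assert convergence when $\sigma>0$. Convergence for $1.1<K\le2^{2/3}$ remains open.

## References

[1] I. K. Argyros, *On the solution and applications of generalized equations using Newton's method*, Appl. Math. (Warsaw) 31 (2004).

[2] I. K. Argyros, *Approximating solutions of equations using Newton's method with a modified Newton's method iterate as a starting point*, Rev. Anal. Numér. Théor. Approx. 36 (2007), 123–138.

[3] I. K. Argyros and S. George, *Expanding the applicability of the Kantorovich's theorem for solving generalized equations using Newton's method*, Int. J. Appl. Comput. Math. 3 (2017), 3295–3304.

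[4] I. K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity 28 (2012), 364–387.

[5] H. Attouch, M. Marques Alves and B. F. Svaiter, *A dynamic approach to a proximal-Newton method for monotone inclusions in Hilbert spaces, with complexity $O(1/n^2)$*, arXiv:1502.04286.

[6] R. Cibulka, A. L. Dontchev, J. Preininger, T. Roubal and V. Veliov, *Kantorovich-type theorems for generalized equations*, J. Convex Anal. 25 (2018), 459–486.

[7] J. M. Gutiérrez and M. A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal. 20 (2000), 521–532.

[8] N. H. Josephy, *Newton's method for generalized equations*, Technical Report No. 1965, Math. Res. Center, Univ. of Wisconsin, Madison, 1979.

[9] G. W. Reddien, *On Newton's method for singular problems*, SIAM J. Numer. Anal. 15 (1978), 993–996.

[10] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. 149 (1970), 75–88.

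[11] G. N. Silva, *Kantorovich's theorem on Newton's method for solving generalized equations under the majorant condition*, arXiv:1603.04782.

[12] L. U. Uko, *Generalized equations and the generalized Newton method*, Math. Program. 73 (1996), 251–268.

[13] L. U. Uko and I. K. Argyros, *Generalized equations, variational inequalities and a weak Kantorovich theorem*, Numer. Algorithms 52 (2009), 321–333.
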